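\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{tikz}
\let\emptyset=\varnothing

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Str}{\mathsf{Str}}
\newcommand{\FM}{\mathsf{FM}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ptr}{\mathrm{ptr}}
\newcommand{\VPCKR}{\mathit{VPCKR}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bud}{\mathsf{bud}}
\newcommand{\tim}{\mathsf{time}}
\newcommand{\prize}{\mathit{prize}}
\newcommand{\alarm}{\mathit{alarm}}
\newcommand{\quiet}{\mathit{quiet}}
\newcommand{\drawv}{\mathit{draw}}
\newcommand{\startv}{\mathit{start}}
\newcommand{\openv}{\mathit{open}}
\newcommand{\shutv}{\mathit{shut}}
\newcommand{\coRE}{\mathrm{\Pi}^0_1}

\title{Verification with Common Knowledge of Rationality Is Undecidable
for Graph Games with Draws or Concurrent Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Undecidability of Verification with Common Knowledge of Rationality}
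\institute{}

\begin{document}
\maketitle

\begin{abstract}
Rational verification asks whether a specification holds whenever the agents
of a system behave rationally.
Nakanishi, Takata and Seki proposed to base this problem on common knowledge of
rationality (CKR) instead of Nash equilibrium, where an agent is rational if her
strategy is not weakly dominated given what she knows.
They studied positional strategies.
We study arbitrary and finite-memory pure strategies.
For turn-based games in which each player either wins or loses,
CKR and Nash equilibrium have the same outcomes.
We prove that if draws are allowed, or if concurrent moves are allowed,
then verification under CKR is undecidable ($\coRE$-complete).
This holds for a fixed, large number of players, although the arena is finite
and deterministic, all moves are observed, and payoffs are given by B\"uchi
objectives.
In fact, every recursively enumerable set is encoded by the CKR outcomes of a
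single game of either kind.
Consequently, the size of the epistemic models needed to explain an outcome of
such games has no computable bound.
\end{abstract}

\section{Introduction}

Games on finite graphs are a standard model of systems whose components pursue
their own goals.
Such a system need not be correct on all of its executions.
It suffices that it is correct on those that rational components can produce.
Checking this is called \emph{rational verification} (abbreviated as RV).
Most work on RV takes the rational behaviors to be the
\emph{Nash equilibria} (abbreviated as NE).

An NE presupposes that each player predicts the strategies of the others
correctly.
Nakanishi, Takata and Seki~\cite{NTS24} proposed to drop this assumption and to
require only \emph{common knowledge of rationality} (abbreviated as CKR).
In their framework a player considers several worlds possible.
She is rational if no other strategy does at least as well in all of these
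worlds and better in one.
They gave complexity bounds for the resulting problem $\VPCKR$ over positional
strategies, and left other classes of strategies as future work.
Over positional strategies the problem is decidable because there are finitely
many strategy profiles.
For strategies with memory, it is not clear that CKR admits algorithmic
verification at all.

There is reason to expect that it does.
In a deterministic game with perfect information and $\omega$-regular payoffs,
a strategy is a labeling of the tree of histories.
NE can be defined in monadic second-order logic (MSO) on this tree, and is
decidable by Rabin's theorem.
The same holds for each finite round of the elimination procedure that
characterizes CKR.

In this paper, we show that the expectation fails.
For the turn-based win/lose games of~\cite{NTS24} the problem is decidable,
but only because CKR has the same outcomes as NE there.
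If we add a third payoff value, a draw, or if we allow concurrent moves,
then CKR can simulate arbitrary computation.
More precisely, for every recursively enumerable (r.e.) set $K\subseteq\Nat$
we construct one finite game of either kind, with plays $\alpha\beta^n\gamma$,
such that
\[
  \alpha\beta^n\gamma \text{ can occur under CKR} \iff n\in K .
\]
This holds for arbitrary and for finite-memory strategies.
For arbitrary strategies it also holds when infinite epistemic models are
admitted.
The game has many players, and we make no attempt to minimize their number.

The computation does not take place along a play.
A strategy stores numbers by saying when the player would leave certain cycles
of the arena.
Her rationality in one world requires a second world in which she uses the same
strategy.
There her numbers are passed on to another player, whose rationality requires a
third world, and so on.
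The chain of worlds is the run of a counter machine.

\subsection*{Related work}
The closest work is~\cite{NTS24}, whose definitions we follow.
It shows that $\VPCKR$ over positional strategies is
$\mathrm{\Sigma}^{\mathsf P}_2$-hard and in $\mathrm{coNEXP}^{\mathrm{NP}}$.
The underlying notion of rationality comes from strategic-form games with
ordinal payoffs.
There CKR is characterized by the iterated deletion of inferior profiles, which
goes back to Stalnaker~\cite{St94}; see~\cite{Bo15,BT18,HS20}.
Lemma~\ref{lem:stable} below is a form of this known characterization.

For deterministic games with perfect information and $\omega$-regular
objectives, problems about pure NE are decidable~\cite{CFGR16,GNPW23}, also with
concurrent moves and ordered objectives~\cite{BBMU15}.
Iterated admissibility, which deletes strategies rather than profiles, is
decidable for turn-based win/lose games~\cite{Be07,BRS14}.
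Undecidability is known in the presence of probabilities~\cite{UW11},
unbounded energy levels~\cite{BRB23} or imperfect information~\cite{FGR18}.
The undecidability of temporal logic with common knowledge and perfect
recall~\cite{MS99} also relies on partial observation of the execution.
Our games have none of these features.

We borrow two general ideas.
Auxiliary players who enforce constraints through an option to quit appear
in~\cite{UW11}.
Detecting the errors of an unreliable counter machine by means of a budget is
familiar from lossy counter machines~\cite{Ma03}.

\subsection*{Outline}
Sections~\ref{sec:game} and~\ref{sec:epistemic} fix the definitions of games and
epistemic models.
Section~\ref{sec:problem} states the verification problem and gives the
decidable case and the general upper bound.
Section~\ref{sec:relay} introduces relay programs, the unreliable counter
machines that we simulate.
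Section~\ref{sec:undec} gives the simulation and the main results,
Theorems~\ref{th:universal} and~\ref{th:undec}.
Table~\ref{tab:results} shows the resulting classification.
Section~\ref{sec:conclusion} concludes.

\begin{table}[t]
\caption{The complexity of $\VPCKR_\Str$.
The three $\coRE$ entries also hold for finite-memory strategies.}
\label{tab:results}
\centering
\begin{tabular}{|c|c|c|}
\hline
 & Turn-based & Concurrent \\
\hline
Win/lose & PSPACE-complete (same as NE) & $\coRE$-complete \\
\hline
Win/draw/lose & $\coRE$-complete & $\coRE$-complete \\
\hline
\end{tabular}
\end{table}

\section{Graph Game}\label{sec:game}
This section defines games with concurrent moves and three payoff values.
The games of~\cite{NTS24} are the turn-based win/lose ones.

\paragraph{Game arena}
\begin{definition}
A game arena consists of a finite set $P$ of players, a finite set $V$ of
vertices, an initial vertex $v_0\in V$, and, for each vertex $v$, a finite
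non-empty set of actions for each player together with an injective map from
the tuples of these actions to $V$.
The values of this map are the successors of $v$.
\end{definition}
By injectivity, the sequence of vertices visited reveals all past actions.
An arena is \emph{turn-based} if at each vertex at most one player has more than
one action.
We then say that she \emph{owns} the vertex and chooses its successor.
A \emph{terminal} is a vertex whose only successor is itself.

\paragraph{Play and strategy}
A \emph{play} is an infinite path from $v_0$, and a \emph{history} is a finite
one.
A play \emph{ends in} a terminal if it visits that terminal.
A \emph{strategy} of a player maps each history to one of her actions at its
last vertex.
It has \emph{finite memory} if a finite automaton with output computes it.
We write $\Str$ for the class of all strategies and $\FM$ for the class of
finite-memory strategies.
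A \emph{profile} $\bs=(s_p)_{p\in P}$ determines a play $\out(\bs)$, its
\emph{outcome}.
We say that $\bs$ ends in a terminal if $\out(\bs)$ does.
Replacing $s_p$ by $t$ gives the profile $\bs[p\mapsto t]$.

\paragraph{Payoff}
A \emph{Muller objective} is a set of plays given by a Boolean formula over $V$,
where a vertex is true if it is visited infinitely often.
It is a \emph{B\"uchi objective} if the formula is a disjunction of vertices.
\begin{definition}
A game $G$ is an arena with a payoff function $u_p$ from plays to $\{0,1,2\}$
for each player $p$, where each set $u_p^{-1}(i)$ is given as a Muller objective.
The values $0$, $1$ and $2$ stand for a loss, a draw and a win.
The game is \emph{win/lose} if the value $1$ does not occur.
It is \emph{simple} if the payoffs of a play depend only on the strongly
connected component in which the play eventually stays.
\end{definition}
In a simple game, each set $u_p^{-1}(i)$ is a B\"uchi objective.
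We write $u_p(\bs)$ for $u_p(\out(\bs))$.

\paragraph{Nash equilibrium}
A strategy $t$ of $p$ is a \emph{profitable deviation} at $\bs$ if
$u_p(\bs[p\mapsto t])>u_p(\bs)$.
A profile at which no player has a profitable deviation is an NE.

\begin{example}\label{ex:hope}
Player $0$ either takes a draw or hands the move to player $1$.
Player $1$, whose payoff is always $0$, then decides whether player $0$ wins or
loses.
The play in which player $0$ loses is not the outcome of an NE, since taking the
draw is a profitable deviation.
\end{example}

\section{Epistemic Model}\label{sec:epistemic}
In this section we recall CKR and restate it in terms of sets of profiles.
Let $G$ be a game and $S\in\{\Str,\FM\}$.

\paragraph{Epistemic model and rationality}
\begin{definition}
An epistemic model for $G$ and $S$ is a tuple $(W,(R_p)_{p\in P},\bm\sigma)$.
Here $W$ is a finite set of worlds, each $R_p$ is an equivalence relation on
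$W$, and $\bm\sigma$ assigns to each world a profile over $S$, such that
$\sigma_p(w)=\sigma_p(w')$ whenever $(w,w')\in R_p$.
Player $p$ is \emph{rational} in $w$ if she has no strategy $t$ in $S$ such that
\[
  u_p(\bm\sigma(w')[p\mapsto t])\ \ge\ u_p(\bm\sigma(w'))
  \qquad\text{for all } w'\in R_p(w),
\]
with strict inequality for some $w'\in R_p(w)$.
\end{definition}
This is the strong notion of rationality of~\cite{Bo15}.
For win/lose games it is the notion used in~\cite{NTS24}.
As there, $W$ is finite unless we say otherwise.

\paragraph{Common knowledge of rationality}
Let $R^+$ be the transitive closure of $\bigcup_p R_p$.
CKR holds in $w$ if all players are rational in all worlds of $R^+(w)$.
Let $T_{G,S}$ be the set of profiles $\bm\sigma(w)$ such that CKR holds in the
world $w$ of some epistemic model for $G$ and $S$.
The outcomes of these profiles are the \emph{CKR outcomes} over $S$.

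\paragraph{Stable set}
\begin{definition}
Let $X$ be a set of profiles over $S$, and let $t$ be a profitable deviation of
$p$ at $\bs\in X$.
An \emph{answer} to $t$ is a profile $\bs'\in X$ with
\[
  s'_p=s_p \qquad\text{and}\qquad u_p(\bs'[p\mapsto t])<u_p(\bs').
\]
The set $X$ is \emph{$S$-stable} if every profitable deviation in $S$ at every
member of $X$ has an answer.
\emph{Stable} means $\Str$-stable.
\end{definition}
A singleton $\{\bs\}$ is stable if and only if $\bs$ is an NE.
We will often use two immediate facts.
An answer gives $p$ a positive payoff.
If $t$ differs from $s_p$ only at a history $h$ and its extensions, then the
outcome of an answer passes through $h$.

\begin{lemma}\label{lem:stable}
A profile is in $T_{G,S}$, by a model with at most $N$ worlds, if and only if it
belongs to an $S$-stable set with at most $N$ members.
The same holds without the bounds if infinite models are admitted.
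\end{lemma}
\begin{proof}
($\Longrightarrow$)
Let CKR hold in $w$ and put $X=\bm\sigma(R^+(w))$.
Let $t$ be a profitable deviation of $p$ at $\bm\sigma(w')$, where
$w'\in R^+(w)$.
Since $p$ is rational in $w'$, the strategy $t$ is strictly worse in some
$w''\in R_p(w')$.
Then $\bm\sigma(w'')$ is an answer.

($\Longleftarrow$)
Let $X$ be $S$-stable.
Take $W=X$, let $\bm\sigma$ be the identity, and let $R_p$ relate the profiles
that have the same strategy of $p$.
Every player is rational in every world.
\qed
\end{proof}

\begin{example}[continued]
In Example~\ref{ex:hope}, the two profiles in which player $0$ hands over the
move form a stable set.
The profile in which she wins answers her deviation at the profile in which she
loses.
So the losing play is a CKR outcome.
Notice that a world in which she loses \emph{forces the existence} of a world in
which she wins with the same strategy.
\end{example}

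\section{Verification Problems with Common Knowledge of Rationality}
\label{sec:problem}

\begin{problem}[\cite{NTS24}]
For $S\in\{\Str,\FM\}$, let
\[
 \VPCKR_S=\{\langle G,O\rangle \mid \forall\bs\in T_{G,S}.\ \out(\bs)\in O\},
\]
where $G$ is a game and $O$ is a Muller objective.
\end{problem}

We begin with the decidable case.
It follows from the usual description of NE outcomes by punishment.

\begin{proposition}\label{prop:collapse}
In a turn-based win/lose game, the CKR outcomes over $\Str$ are the outcomes of
NE.
Hence $\VPCKR_\Str$ is PSPACE-complete for these games.
\end{proposition}
\begin{proof}
Every NE forms a stable set.
Conversely, let $\bs$ belong to a stable set, and let $p$ lose the play
$\rho=\out(\bs)$.
Suppose that $p$ can force a win from a prefix $h$ of $\rho$.
Switching at $h$ to a strategy that does so is a profitable deviation.
It has no answer, because it wins whenever $h$ is reached.
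So there is no such prefix.
By determinacy of turn-based Muller games, the other players can jointly make
$p$ lose after any move by which she leaves $\rho$.
Following $\rho$ and punishing in this way a loser who leaves it is an NE.
Verification over NE is PSPACE-complete~\cite{CFGR16,NTS24}.
\qed
\end{proof}

For the general upper bound we use Rabin's theorems~\cite{Ra69,Ra72}
(see also~\cite{Th97}).
MSO is decidable on the tree of histories of a finite arena.
Moreover, an MSO formula that is satisfiable on this tree, possibly with regular
sets as parameters, is satisfied by regular sets.

\begin{lemma}\label{lem:upper}
Let $G$ be a game and $L$ an $\omega$-regular set of plays.
\begin{enumerate}
\item Given $G$, $L$ and $N$, it is decidable whether some stable set with at
most $N$ members contains a profile with outcome in $L$.
\item $L$ contains a CKR outcome over $\Str$ if and only if it contains one
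over $\FM$.
\end{enumerate}
\end{lemma}
\begin{proof}
Encode a strategy by one set of histories for each action.
The finite-memory strategies are those encoded by regular sets.
MSO can express that two strategies are equal and that the outcome of a profile
lies in a given $\omega$-regular set.
So there is a formula $\Phi_N(\bs^1,\dots,\bs^N)$ saying that
$\{\bs^1,\dots,\bs^N\}$ is stable and $\out(\bs^1)\in L$.
This proves~1.

If $\Phi_N$ is satisfiable, then finite-memory profiles satisfy it, and they
form an $\FM$-stable set.
Conversely, a finite $\FM$-stable set is stable.
Indeed, being a profitable deviation without an answer is an MSO property with
regular parameters.
If some strategy had this property, then a finite-memory one would.
Now 2 follows from Lemma~\ref{lem:stable}.
\qed
\end{proof}

\section{Relay Program}\label{sec:relay}
A play can show which of two players leaves a cycle first, but not when the
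other would have left.
For this reason our games can pass a number from one player to the next only up
to an inequality.
We now define a machine model with this defect and show that it is nevertheless
universal.
Its control states are called runners, since they will become players.

\begin{definition}
A \emph{relay program} consists of a finite set $J\ni 1$ of registers, a finite
linearly ordered set $Q$ of runners with greatest element $r$, and a set of
edges $(p,q)\in Q\times Q$ with $p\neq q$.
Each runner $p$ has three pairwise disjoint sets $C(p),Z(p),D(p)\subseteq J$:
her clocks, the registers she tests, and the registers she decrements.
We require the following.
\begin{description}
\item[(R1)] $C(r)=J$, and $r$ has an outgoing edge but no incoming edge.
\item[(R2)] $C(p)\neq\emptyset$ and $|D(p)|\le 1$.
If $p$ has no outgoing edge, then $Z(p)=D(p)=\emptyset$.
\item[(R3)] For an edge $(p,q)$ with $p<q$, we have $C(q)=C(p)$, and $D(p)$ or
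$D(q)$ is empty.
For an edge $(p,q)$ with $p>q$, we have $C(q)\subseteq C(p)$ and
$D(p)=D(q)=\emptyset$.
\end{description}
\end{definition}

\paragraph{Step and run}
Let $(p,q)$ be an edge, and put $d=1$ if $p>q$ and $d=0$ otherwise.
For $x,y\in\Nat^J$, there is a \emph{step} $(p,x)\to(q,y)$ if $x_j=0$ for all
$j\in Z(p)$ and
\begin{equation}\label{eq:step}
\begin{aligned}
 y_j&\le x_j-d &&\text{for } j\in C(q),\\
 y_j&\ge x_j-1 &&\text{for } j\in D(q),\\
 y_j&\ge x_j+d &&\text{for all other } j.
\end{aligned}
\end{equation}
Thus clocks may lose and other registers may gain.
The step is \emph{exact} if equality holds throughout.
A \emph{run} is a sequence of consecutive steps.
Every run is finite, because some register is a clock throughout the run and
every cycle of edges contains an edge with $d=1$.

A vector $x$ is \emph{accepted} if \emph{every} edge leaving $r$ begins a run
from $(r,x)$ to a runner without outgoing edges.
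It is \emph{exactly accepted} if these runs can be chosen with exact steps only.

\begin{lemma}\label{lem:relay}
For every r.e.\ set $K\subseteq\Nat$ there is a relay program such that the
following hold for all $n\in\Nat$.
\begin{enumerate}
\item If $n\in K$, then some $x$ with $x_1=n+1$ is exactly accepted.
\item If some $x$ with $x_1=n+1$ is accepted, then $n\in K$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\cite{Mi67}, there is a machine $M$ with counters $1,\dots,k$ that can go
from its initial state $q_{\mathrm{in}}$ with contents $(n+1,0,\dots,0)$ to a
state $q_{\mathrm h}$ with contents $(0,\dots,0)$ if and only if $n\in K$.
Each transition increments a counter, decrements a positive counter, or checks
that a counter is zero.
Let $J=\{1,\dots,k,\bud,\tim\}$.

We build the program from runners called \emph{stations}, which test and
decrement nothing, joined by \emph{links}.
Let $a$ and $b$ be stations with $C(b)\subseteq C(a)$.
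A link from $a$ to $b$ has an integer \emph{effect} $\delta_j\le 1$ for each
$j\notin C(b)$ and a \emph{test} $Z\subseteq J\setminus C(b)$.
It is a path $a,p_0,p_1,\dots,p_{2l},b$, where $l=\sum_j(1-\delta_j)$.
The runners $p_0<\dots<p_{2l}$ are new, lie below all stations, and have the
clocks $C(b)$.
Among $p_1,p_3,\dots,p_{2l-1}$, exactly $1-\delta_j$ decrement $j$.
The runner $p_{2l}$ tests $Z$.
There are no other tests or decrements.

Only the first edge of a link has $d=1$.
Hence from $a$ to $p_{2l}$, and also from $a$ to $b$, each clock of $b$ drops by
at least $1$, and each other register $j$ ends at no less than its old value
plus $\delta_j$.
The link can be traversed exactly whenever the exact result is non-negative and
vanishes on $Z$.

The program has two parts, which share only the station $r$.
Effects that are not mentioned are $0$, and tests that are not mentioned are
empty.
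\begin{description}
\item[Simulation.]
The stations are the states of $M$ and a station $f$, all with the single clock
$\tim$.
There is a link from $r$ to $q_{\mathrm{in}}$.
Each transition of $M$ gives a link with the effect and the test of that
transition.
Each state of $M$ has an idle link to itself.
A link from $q_{\mathrm h}$ to $f$ tests all registers except $\tim$.
In all these links, the effect on $\bud$ is chosen so that the effects sum to
$-1$.
\item[Comparison.]
There is a station $c$ with the clocks $1$ and $\bud$, and there are stations
$c'$ and $f'$ with the single clock $\bud$.
Links from $r$ to $c$ and from $c$ to $c$ have effect $-2$ on $\tim$.
Links from $c$ to $c'$, from $c'$ to $c'$ and from $c'$ to $f'$ have effect $-1$
on $\tim$.
The last of these tests $\tim$.
\end{description}
The runners without outgoing edges are $f$ and $f'$.

1. Let $n\in K$.
Take $x_1=n+1$, $x_2=\dots=x_k=0$, a sufficiently large $x_\bud$, and
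$x_\tim=x_1+x_\bud$.
In the simulation, follow the computation of $M$ to $q_{\mathrm h}$, use idle
links until $\bud$ is $1$, and go to $f$.
This takes $x_1+x_\bud$ links, as the clock $\tim$ permits.
In the comparison, use $x_1$ links into $c$ and then $x_\bud-x_1$ further links.
They lower $\tim$ by $2x_1+(x_\bud-x_1)=x_\tim$.

2. Let $x$ be accepted and put $\Sigma=\sum_{j\neq\tim}x_j$.
Suppose that the simulation run has $m$ links.
Its clock gives $m\le x_\tim$.
Each link lowers the sum of the other registers by at most $1$, and this sum is
$0$ at the last test.
So $\Sigma\le m$, with equality only if none of these registers gains before
that test.
Suppose that the comparison run has $m_1$ links into $c$ and $m_2$ other links.
Then $m_1\le x_1$, $m_1+m_2\le x_\bud$ and $x_\tim\le 2m_1+m_2$.
Altogether,
\[
  \Sigma\ \le\ m\ \le\ x_\tim\ \le\ x_1+x_\bud\ \le\ \Sigma .
\]
So equality holds throughout.
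Therefore $x_2=\dots=x_k=0$, and the simulation run follows a computation of $M$
without error to $q_{\mathrm h}$ with empty counters.
Hence $n\in K$.
\qed
\end{proof}

\section{Undecidability}\label{sec:undec}
We simulate relay programs in two stages.
First we show that a game can force the existence of prescribed worlds.
Then we use this to chain the steps of a run.

\subsection{Obligation}

\begin{definition}
Let $G$ be a simple game.
A \emph{constraint} consists of a set $F$ of terminals at which all payoffs are
$0$ or $2$, and a finite set of obligations.
An \emph{obligation} is a triple $(p,U,U')$ with $U,U'\subseteq F$, where player
$p$ gets $0$ on $U$ and $2$ on $U'$.
A \emph{solution} is a stable set $X$ such that
\begin{itemize}
\item every member of $X$ ends in $F$, and
\item for every obligation $(p,U,U')$ and every $\bs\in X$ that ends in $U$,
some $\bs'\in X$ with $s'_p=s_p$ ends in $U'$.
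\end{itemize}
\end{definition}

\begin{lemma}\label{lem:gate}
For every simple game $G$ with a constraint, there are a simple game $G'$ and a
finite path $\pi$ such that the following hold for all plays $\rho$ of $G$.
\begin{enumerate}
\item If $\rho$ is the outcome of a member of a finite solution, then $\pi\rho$
is the outcome of a member of a finite stable set of $G'$.
\item If $\pi\rho$ is the outcome of a member of a stable set of $G'$, then
$\rho$ is the outcome of a member of a solution.
\end{enumerate}
There are two versions of $G'$.
The first is turn-based if $G$ is, and the second is win/lose if $G$ is.
\end{lemma}
\begin{proof}
We add a player called the \emph{censor} and a \emph{gatekeeper} $g_o$ for each
obligation $o$.
At the new initial vertex, the censor either leaves for a terminal or continues.
The play then passes one gate for each obligation and enters $G$.
Let $\pi$ be this path, up to but excluding the initial vertex of $G$.

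At the gate of $o=(p,U,U')$, the gatekeeper chooses \emph{stay} or \emph{quit},
and $p$ chooses \emph{go} or \emph{try}.
In the first version $g_o$ moves first, and $p$ moves only after \emph{stay}.
In the second version they move simultaneously.
After (\emph{stay}, \emph{go}) the play continues along $\pi$.
After (\emph{stay}, \emph{try}) the gatekeeper chooses between two terminals
$\openv_o$ and $\shutv_o$.
We say that the gate is \emph{open} if her strategy chooses $\openv_o$.
Quitting leads to a terminal, which in the second version records the action
of $p$.

Let $A_o=U\cup\{f\in F\setminus U'\mid p\text{ gets }2\text{ at }f\}$.
Note that $A_o\cap U'=\emptyset$.
The payoffs are as follows.
\begin{itemize}
\item The players of $G$ keep their payoffs on plays that enter $G$.
They get $0$ at the new terminals, except that $p$ gets $2$ at $\openv_o$ for
each of her obligations $o$.
\item The censor gets $0$ on plays that enter $G$ and do not end in $F$.
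Otherwise she gets $2$.
\item The gatekeeper $g_o$ gets $2$ at $\openv_o$.
She gets $0$ on $A_o$, at $\shutv_o$, and, in the second version, after
(\emph{quit}, \emph{try}) at her gate.
On all other plays she gets a default payoff, which is $1$ in the first version
and $2$ in the second.
\end{itemize}

1. Let $X$ be a finite solution.
Extend each $\bs\in X$ to a profile $\hat\bs$ that follows $\pi$, with gate $o$
open if and only if $\bs$ ends in $A_o$.
For each $o=(p,U,U')$, add a profile $\bm b^o$ in which everybody acts as on
$\pi$, except that $p$ tries at gate $o$.
In $\bm b^o$ only gate $o$ is open, and the behavior inside $G$ is arbitrary.
We show that these profiles form a stable set.

Each $\bm b^o$ is an NE.
The censor, $p$ and $g_o$ get $2$.
The other gatekeepers get their default payoff whatever they do.
The other players of $G$ can change the outcome only by trying a gate that is
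not open.

At $\hat\bs$ the censor gets $2$.
A gatekeeper $g_o$ can profit only by quitting, and only if $\bs$ ends in $A_o$.
Then her gate is open, and $\bm b^o$ is an answer.
Now let $t$ be a profitable deviation of a player $p$ of $G$.
If $t$ goes on at all gates, then it induces a profitable deviation at $\bs$.
This has an answer $\bs'\in X$, and $\hat\bs'$ answers $t$.
Otherwise let $o=(p,U,U')$ be the first gate at which $t$ tries.
Since $t$ is profitable, this gate is open and $u_p(\bs)=0$.
So $\bs$ ends in $U$, and some $\bs'\in X$ with $s'_p=s_p$ ends in $U'$.
In $\hat\bs'$ player $p$ gets $2$ and the gate is not open, so $\hat\bs'$
answers $t$.

2. Let $X'$ be stable in $G'$.
Let $X$ consist of the restrictions to $G$ of those members of $X'$ that enter
$G$.
A deviation in $G$ extends to a deviation in $G'$ that changes nothing before
$G$ is entered, and any answer to it enters $G$.
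So $X$ is stable.
All members of $X$ end in $F$, since otherwise leaving would be a profitable
deviation of the censor without an answer.

Next we show that \emph{if $\bs\in X'$ ends in $A_o$, then gate $o$ is open in
$\bs$}.
The gatekeeper gets $0$ at $\bs$, so quitting is profitable.
Consider an answer.
It reaches the gate, and $g_o$ stays there.
In the first version quitting yields $1$, so the answer gives her $2$ and ends
in $\openv_o$.
In the second version quitting yields less than $2$ only if $p$ tries.
So the answer ends in $\openv_o$ or $\shutv_o$, and her positive payoff excludes
$\shutv_o$.
In both versions her strategy, which is the same as in $\bs$, opens the gate.

Finally, let $o=(p,U,U')$ and let $\bs\in X'$ end in $U$.
Gate $o$ is open, so trying it is profitable for $p$.
Let $\bs'$ be an answer.
The strategy $s'_p=s_p$ tries no gate and $u_p(\bs')>0$.
Hence $\bs'$ enters $G$ and ends in a terminal $f\in F$ at which $p$ gets $2$.
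If $f\notin U'$, then $f\in A_o$, so the gate is open in $\bs'$ and trying it
yields $2$.
This is impossible for an answer.
So $f\in U'$, and $X$ is a solution.
\qed
\end{proof}

\subsection{The game of a relay program}
Fix a relay program.
We construct a simple turn-based game $G$ with a constraint, and then a win/lose
variant of it.
Each register becomes a line of vertices, and a runner stores its value as the
place where she would leave the line.
An auditor checks who would leave first.

\paragraph{Players}
A \emph{post} is a pair $e=(p,j)\in Q\times J$.
It is \emph{special} if $j\in D(p)$ and \emph{ordinary} otherwise.
The players are the runners, the \emph{auditor}, one \emph{sentry} for each
post, and one new player for each special post, called its \emph{inspector}.
The inspector of an ordinary post $(p,j)$ is the runner $p$ herself.

\paragraph{Arena}
For each edge $(p,q)$ there is a terminal $[p,q]$, called a \emph{handover}.
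For each post $e$ there are terminals $\prize_e$ and $\alarm_e$, and a vertex
$v_e$ owned by the sentry of $e$.
If $e$ is ordinary, the successors of $v_e$ are $\alarm_e$ and a terminal
$\quiet_e$.
If $e=(p,j)$ is special, they are $\alarm_e$ and the handovers of all edges
entering or leaving $p$.
We say that these handovers are \emph{attached} to line $j$.
A special post $e$ also has a terminal $\drawv_e$.
By (R2) and (R3), a handover is a successor of at most one $v_e$.

For each register $j$, \emph{line $j$} is a path on which the owner of each
vertex either \emph{passes} to the next vertex or \emph{exits}
(Fig.~\ref{fig:line}).
It has three consecutive parts.
\begin{enumerate}
\item For each post $e=(p,j)$ there is an \emph{inspection vertex}.
It is owned by the inspector of $e$, and its exit leads to $\prize_e$.
\item For each special post $e=(p,j)$ there is a \emph{hatch}.
It is owned by $p$, and its exit leads to $v_e$.
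\item Then come the blocks $0,1,2,\dots$\,.
Block $n$ has a \emph{slot} $\langle n,p\rangle$ for each runner $p$, which is
omitted if $n\ge1$ and $j\in Z(p)$.
The slot is owned by $p$.
Its exit leads to $v_{(p,j)}$ if $(p,j)$ is ordinary, and to $\drawv_{(p,j)}$
otherwise.
Within a block, the runners with $j\notin C(p)$ come first, in increasing order.
The runners with $j\in C(p)$ follow in decreasing order.
\end{enumerate}
The blocks $1,2,\dots$ are identical and are realized by a single cycle, so the
arena is finite.
We regard a slot as the unique history that leads to it.
The initial vertex is owned by the auditor.
She selects either a line or a handover that is not attached to a line.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  vx/.style={draw,rounded corners,minimum height=0.55cm,font=\small},
  tm/.style={font=\small}]
\node[vx] (v0) at (0,0) {$v_0$};
\node[vx] (i) at (1.4,0) {insp.};
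\node[vx] (h) at (3.2,0) {hatch};
\node[vx] (a0) at (5,0) {$\langle 0,p\rangle$};
\node[vx] (b0) at (6.7,0) {$\langle 0,q\rangle$};
\node[vx] (a1) at (8.4,0) {$\langle n,p\rangle$};
\node[vx] (b1) at (10.1,0) {$\langle n,q\rangle$};
\node[tm] (pr) at (1.4,-1.1) {$\prize_e$};
\node[vx] (vq) at (3.2,-1.1) {$v_{(q,j)}$};
\node[vx] (vp) at (6.7,-1.1) {$v_{(p,j)}$};
\node[tm] (aq) at (1.6,-2.2) {$\alarm_{(q,j)}$};
\node[tm] (h1) at (3.2,-2.2) {$[p,q]$};
\node[tm] (h2) at (4.3,-2.2) {$[q,q']$};
\node[tm] (ap) at (6.0,-2.2) {$\alarm_{(p,j)}$};
\node[tm] (qp) at (7.9,-2.2) {$\quiet_{(p,j)}$};
\node[tm] (dr) at (8.4,1.1) {$\drawv_{(q,j)}$};
\foreach \x/\y in {v0/i,i/h,h/a0,a0/b0,b0/a1,a1/b1}
  \draw[->,dashed] (\x) -- (\y);
\draw[->,dashed] (b1) to[bend left=55] (a1);
\foreach \x/\y in {i/pr,h/vq,vq/aq,vq/h1,vq/h2,a0/vp,a1/vp,vp/ap,vp/qp,b0/dr,b1/dr}
  \draw[->] (\x) -- (\y);
\end{tikzpicture}
\caption{Part of line $j$, for edges $(p,q)$ and $(q,q')$ with $D(q)=\{j\}$.
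Dashed arrows may skip vertices.}
\label{fig:line}
\end{figure}

The \emph{leader} of an edge $(p,q)$ on line $j$ is $q$ if $j\in C(q)$, and $p$
otherwise.
The order of the slots has the following property.
\begin{quote}
($*$) Let $j\notin D(q)$.
Of two slots $\langle x_j,p\rangle$ and $\langle y_j,q\rangle$ of line $j$, the
leader's comes first if and only if $x_j$ and $y_j$ satisfy~(\ref{eq:step}).
\end{quote}
If $j$ is a clock of both runners or of neither, this is immediate from the
order within a block.
Otherwise $j\in C(p)\setminus C(q)$ and $d=1$ by (R3).
Then $q$ precedes $p$ in each block, and both conditions say $y_j\ge x_j+1$.

\paragraph{Payoffs}
The sentry of $e$ gets $2$ at $\prize_e$ and $0$ on all other plays.
Every other player gets $2$, with the following exceptions.
\begin{itemize}
\item The auditor gets $0$ at all handovers and all terminals $\quiet_e$.
\item The inspector of a post $e$ gets $0$ at $\prize_e$ and $\alarm_e$.
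\item A runner $p$ gets $0$ at each handover that is not of the form $[p,q]$.
\item If $(p,j)$ is ordinary, then $p$ gets $0$ on the play that stays on
line $j$ forever.
\item If $e=(p,j)$ is special, then $p$ gets $1$ at $\drawv_e$.
She gets $0$ at $\alarm_e$ and at all terminals $\quiet_{(p',j)}$ of line $j$.
\end{itemize}

\paragraph{Constraint}
Let $\startv=\alarm_{(r,1)}$.
The set $F$ consists of $\startv$, the handovers and the terminals $\prize_e$.
A post $(p',j)$ is \emph{off duty} at the handover $[p,q]$ if $p'$ is the leader
of $(p,q)$ on line $j$, or if $p'=q$ and $j\in D(q)$.
In particular, a special post of $p$ or of $q$ is off duty at $[p,q]$.
There are three kinds of obligations.
\begin{description}
\item[(O1)] For each post $e$, its sentry has an obligation with
$U'=\{\prize_e\}$.
The set $U$ is $F$ without $\prize_e$ and without the handovers at which $e$ is
off duty.
\item[(O2)] Each runner $q\neq r$ with an outgoing edge has an obligation in
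which $U$ consists of the handovers $[p,q]$ and $U'$ of the handovers $[q,q']$.
\item[(O3)] For each edge $(r,q)$ there is the obligation
$(r,\{\startv\},\{[r,q]\})$.
\end{description}

\paragraph{The win/lose variant}
The payoff $1$ occurs only at the terminals $\drawv_{(p,j)}$.
In the variant, $\drawv_{(p,j)}$ becomes a vertex at which $p$ and the auditor
simultaneously choose a bit.
It has four terminal successors.
Runner $p$ gets $2$ if the bits agree and $0$ if they differ.
The other players get what they got at $\drawv_{(p,j)}$.

\medskip
The next two lemmas hold for $G$ and for the variant.
A sentry is \emph{alert} if her strategy chooses the alarm after every history.
Let $\rho_n$ be the play that follows line $1$, exits at $\langle n,r\rangle$
and ends in $\startv$.

\begin{lemma}\label{lem:complete}
If a vector $x^0$ with $x^0_1=n$ is exactly accepted, then $\rho_n$ is the
outcome of a member of a finite solution.
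\end{lemma}
\begin{proof}
Fix exact runs that witness acceptance.
For each pair $(p,x)$ on these runs, let $\tau_{p,x}$ be the following strategy
of $p$.
It exits at $\langle x_j,p\rangle$ on each line $j\notin D(p)$, exits at her
hatch if she has one, and passes everywhere else.
These slots exist because $x_j=0$ for $j\in Z(p)$.

Let $X$ consist of the following profiles.
Unless stated otherwise, players pass and sentries are alert.
\begin{enumerate}
\item[(a)] The auditor selects line $1$, and $r$ plays $\tau_{r,x^0}$.
\item[(b)] For each post $e=(p,j)$: the auditor selects line $j$, and the
inspector of $e$ exits at the inspection vertex of $e$.
If $e$ is special, then $p$ exits at her hatch.
\item[(c)] For each step $(p,x)\to(q,y)$ of the runs: $p$ and $q$ play
$\tau_{p,x}$ and $\tau_{q,y}$.
The sentry of each post $e$ that is off duty at $[p,q]$ always chooses
$\quiet_e$ if $e$ is ordinary, and $[p,q]$ if $e$ is special.
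The auditor selects $[p,q]$, or the line to which it is attached.
\end{enumerate}
In the variant we take two copies of each profile, in which the auditor's bit is
constantly $0$ and constantly $1$.

Profile (a) has outcome $\rho_n$, a profile (b) ends in $\prize_e$, and a
profile (c) ends in $[p,q]$.
The profiles (b) fulfill (O1), the next step of a run fulfills (O2), and the
first steps fulfill (O3).
It remains to check stability.
No sentry can reach her prize by deviating, so we ignore the sentries.

In (a) and (b), every remaining player gets $2$, except the inspector of one
post $e$, where $e=(r,1)$ in (a).
Whatever she does, the play ends in $\prize_e$ or $\alarm_e$, or $e$ is ordinary
and the play stays on the line.
She gets $0$ in all cases, so these profiles are NE.

Consider a profile (c).
If $[p,q]$ is attached to a line, then this line leads to $[p,q]$.
On every other line the leader exits first by ($*$), and her sentry stays quiet.
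So the auditor gets $0$ whatever she selects.
Runner $p$ and the inspectors of special posts already get $2$.
The other runners have a move on the outcome only if $[p,q]$ is attached to a
line $j$.
In that case, a runner who does not own the hatch on the outcome can change the
outcome only by exiting at her inspection vertex or at her own hatch.
Both give her $0$.

The remaining case is a deviation $t$ of $q$, where $D(q)=\{j\}$, that passes
her hatch.
If the play reaches $\langle x_j,p\rangle$, then it ends in $\quiet_{(p,j)}$ and
$q$ gets $0$.
So a profitable $t$ exits at an earlier slot $\langle m,q\rangle$.
Since $p<q$, we have $m\le x_j-1=y_j$.
Let $(q,y)\to(q',z)$ be the next step of the run.
By (R3) and exactness, $q<q'$ and $z_j=y_j$.
In the profile of this step, $q$ again plays $\tau_{q,y}$, and she gets $2$.
The slot $\langle m,q\rangle$ precedes $\langle z_j,q'\rangle$, so there $t$
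leads to $\drawv_{(q,j)}$ and yields $1$.
This profile is therefore an answer.
In the variant, we take the copy in which the auditor's bit differs from the bit
that $t$ chooses after exiting at $\langle m,q\rangle$.
\qed
\end{proof}

\begin{lemma}\label{lem:sound}
If $\rho_n$ is the outcome of a member of a solution, finite or not, then some
vector $x$ with $x_1=n$ is accepted.
\end{lemma}
\begin{proof}
Let $X$ be the solution.
We prove three claims.

\medskip\noindent
\emph{Claim 1. In $\bs\in X$ the sentry of $e$ is alert, unless $\bs$ ends in a
handover at which $e$ is off duty.}

By (O1), it suffices to show that she is alert when $\bs$ ends in $\prize_e$.
Then the inspector of $e$ exits at the inspection vertex and gets $0$.
Consider a deviation of the inspector that changes her strategy only from this
vertex on.
An answer would reach the vertex, end in $\prize_e$ and give her $0$, which is
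impossible.
So every such deviation yields $0$.

If $e$ is special, then passing must therefore lead to $\alarm_e$.
Only one history leads to $v_e$, so the sentry is alert.
This proves the claim for all special posts.
Now let $e=(p,j)$ be ordinary.
By the case just proved, the sentries of all special posts are alert in $\bs$.
So no deviation of $p$ leads to a handover.
Let $p$ pass the inspection vertex and exit only at a given slot
$\langle m,p\rangle$.
The play leaves the line at this slot or earlier.
If another player exits earlier, then $p$ gets $2$.
So the slot is reached, and the sentry then chooses $\alarm_e$.
This holds for all slots of $p$, so the sentry is alert.

\medskip
For a strategy $s_p$ of a runner, let $\ptr_j(s_p)\in\Nat\cup\{\infty\}$ be the
least $m$ such that $s_p$ exits at the slot $\langle m,p\rangle$ of line $j$.
If $j\in Z(p)$ and this value is finite, then it is $0$.

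\medskip\noindent
\emph{Claim 2. Let $\bs\in X$ end in $[p,q]$ and let $j\notin D(p)\cup D(q)$.
Then $x_j=\ptr_j(s_p)$ and $y_j=\ptr_j(s_q)$ satisfy~(\ref{eq:step}), and the
leader's value is finite.}

Suppose that selecting line $j$ is profitable for the auditor.
An answer gives her a positive payoff, so it does not end in a handover.
By Claim~1, all sentries are alert in the answer.
But then selecting line $j$ yields $2$ there, a contradiction.
So in $\bs$, line $j$ leads to a handover or to a terminal $\quiet_e$.
The only post of line $j$ that is off duty is that of the leader, and it is
ordinary.
By Claim~1, the first exit on the line is therefore at a slot of the leader.
The claim follows from ($*$).

\medskip
Let $\bs\in X$ end in $[p,q]$.
We say that $x\in(\Nat\cup\{\infty\})^J$ \emph{describes} $\bs$ if
$x_j=\ptr_j(s_p)$ for $j\notin D(p)$, while for $j\in D(p)$ the value $x_j$ is
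finite and at most $\ptr_j(s_q)$.

\medskip\noindent
\emph{Claim 3. Let $\bs\in X$ end in $[p,q]$ and be described by $x$.
Then there is a vector $y$ satisfying~(\ref{eq:step}) such that $x_j$ is finite
for $j\notin C(q)$ and $y_j$ is finite for $j\in C(q)$.
If $q$ has an outgoing edge, then $y$ describes a member of $X$ that ends in a
handover $[q,q']$.}

For $j\notin D(q)$ put $y_j=\ptr_j(s_q)$.
The assertions about such $j$ follow from Claim~2 if $j\notin D(p)$.
If $j\in D(p)$, they hold because $x$ describes $\bs$ and $d=0$.
If $D(q)=\emptyset$, then (O2) completes the proof.

Let $D(q)=\{j\}$.
If $x_j=0$, put $y_j=0$ and use (O2) again.
Otherwise, let $t$ be the deviation of $q$ that passes her hatch and exits
line $j$ only at $\langle x_j-1,q\rangle$, or never if $x_j=\infty$.
In the variant, $t$ then chooses the same bit as the auditor does in $\bs$.
The posts of line $j$ that are off duty at $[p,q]$ are $(p,j)$ and $(q,j)$.
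The outcome of $\bs[q\mapsto t]$ visits neither $v_{(p,j)}$ nor $v_{(q,j)}$.
By Claim~1, it does not end in a handover or in a terminal $\quiet_e$.
So it gives $q$ at least $1$, and $t$ is profitable.

Let $\bs'$ be an answer.
Its outcome reaches the hatch of $q$, where $s'_q=s_q$ exits, and it gives $q$ a
positive payoff.
So it ends in a handover $[q,q']$.
There $(q,j)$ is the only post of line $j$ that is off duty.
By Claim~1, the outcome of $\bs'[q\mapsto t]$ can give $q$ less than $2$ only by
visiting $\drawv_{(q,j)}$.
Hence $x_j$ is finite, and $s'_{q'}$ does not exit before
$\langle x_j-1,q\rangle$.
Put $y_j=x_j-1$.
Then $y_j\le\ptr_j(s'_{q'})$, so $y$ describes $\bs'$.
This proves Claim~3.

\medskip
In Claim~3 we also have $x_j=0$ for $j\in Z(p)$, since such $j$ lies outside
$C(q)\cup D(p)$.
So the claim yields a step, except that some entries may be infinite.

Now let $\bs\in X$ have outcome $\rho_n$, and put $x_j=\ptr_j(s_r)$ for all $j$.
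Then $x_1=n$.
For each edge $(r,q)$, (O3) gives a member of $X$ that ends in $[r,q]$ and is
described by $x$.
Apply Claim~3 repeatedly.
All clocks are finite after the first step, so the sequence of steps is finite.
It stops at a runner without outgoing edges.
Clock sets do not grow along edges, so all intermediate vectors are finite.
An infinite entry can occur only in $x$, at a register that is a clock of every
successor of $r$, or in a last vector, at a register that is not a clock.
Such an entry appears only on the larger side of inequalities in~(\ref{eq:step}).
Replacing these entries by a sufficiently large number gives runs that witness
acceptance.
\qed
\end{proof}

\subsection{Main results}

\begin{theorem}\label{th:universal}
Let $K\subseteq\Nat$ be r.e.
There are a simple game $G$ and plays $\alpha\beta^n\gamma$ $(n\in\Nat)$ of $G$,
where $\alpha$ and $\beta$ are finite and $\gamma$ ends in a terminal, such that
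the following are equivalent for all $n$.
\begin{enumerate}
\item $n\in K$.
\item $\alpha\beta^n\gamma$ is a CKR outcome over $\Str$.
\item $\alpha\beta^n\gamma$ is a CKR outcome over $\FM$.
\item $\alpha\beta^n\gamma$ is a CKR outcome over $\Str$ when infinite models
are admitted.
\end{enumerate}
The game can be chosen to be turn-based, with draws.
Alternatively, it can be chosen to be win/lose, with concurrent moves.
\end{theorem}
\begin{proof}
Take the relay program of Lemma~\ref{lem:relay}.
Apply the first version of Lemma~\ref{lem:gate} to its game, or the second
version to the win/lose variant.
The play $\pi\rho_{n+1}$ has the form $\alpha\beta^n\gamma$, where $\beta$ is
one round of the cycle of line $1$.
Statement 1 implies 2 by Lemmas~\ref{lem:relay}, \ref{lem:complete},
\ref{lem:gate} and~\ref{lem:stable}.
Clearly 2 implies 4.
Statement 4 implies 1 by Lemmas~\ref{lem:stable}, \ref{lem:gate},
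\ref{lem:sound} and~\ref{lem:relay}.
Finally, 2 and 3 are equivalent by Lemma~\ref{lem:upper}.
\qed
\end{proof}

\begin{theorem}\label{th:undec}
$\VPCKR_\Str$ and $\VPCKR_\FM$ are equal and $\coRE$-complete.
They are $\coRE$-hard for turn-based games with draws, and also for concurrent
win/lose games.
In both cases, hardness holds for simple games with a fixed number of players
and for specifications that only forbid one terminal.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:stable} and~\ref{lem:upper}, the two problems are equal and
their complement is r.e.
For hardness, let $G$ be a game of Theorem~\ref{th:universal} for an
r.e.-complete set $K$.
Given $n$, unfold the arena along $\alpha\beta^n\gamma$, so that this play
consists of fresh vertices and is the only play that reaches a fresh copy of its
terminal.
The tree of histories and the payoffs do not change.
Let $O$ forbid the fresh terminal.
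The resulting instance is positive if and only if $n\notin K$.
\qed
\end{proof}

The algorithms of~\cite{NTS24} rest on two devices: a bound on the size of
epistemic models, and the iterated deletion of inferior profiles.
In our terms, the deletion starts from the set of all profiles.
Each round removes the profiles at which some profitable deviation has no answer
in the current set.
Neither device extends to our games.

\begin{corollary}
Let $G$ be a game of Theorem~\ref{th:universal} for an undecidable set $K$.
\begin{enumerate}
\item There is no computable function $f$ such that, for all $n\in K$, a model
with at most $f(n)$ worlds shows that $\alpha\beta^n\gamma$ is a CKR outcome.
\item $T_{G,\Str}$ is not definable in MSO, and the set of CKR outcomes over
$\Str$ is not $\omega$-regular.
\item The iterated deletion of inferior profiles over $\Str$ does not stop after
finitely many rounds.
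\end{enumerate}
\end{corollary}
\begin{proof}
If 1 or 2 failed, then $K$ would be decidable, by Lemma~\ref{lem:upper} or by
Rabin's theorem.
The set of profiles left after finitely many rounds is definable in MSO, and by
induction it contains every stable set.
If the deletion stopped, this set would be the greatest stable set.
Then statement~4 of Theorem~\ref{th:universal} would be decidable.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined the complexity of verification under CKR with arbitrary pure
strategies for the four classes of games in Table~\ref{tab:results}.
For turn-based win/lose games it coincides with verification over NE.
With draws or with concurrent moves it is undecidable, also over finite-memory
strategies, and one fixed game already has an undecidable set of CKR outcomes.
By Lemma~\ref{lem:upper}, the problem remains decidable in all four classes
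under any given bound on the number of worlds, and the bound $1$ gives NE.

Our construction uses many players.
We do not know the least number for which the problem is undecidable, and in
particular whether it is decidable for two players.
The proof also uses that a player never excludes the actual world.
Without this assumption, common belief of rationality corresponds to a different
elimination procedure~\cite{BT18}, and our results do not cover that setting.

\begin{thebibliography}{99}

\bibitem{NTS24}
R. Nakanishi, Y. Takata and H. Seki,
Verification with common knowledge of rationality for graph games,
arXiv:2409.12461, 2024.

\bibitem{St94}
R. Stalnaker,
On the evaluation of solution concepts,
Theory and Decision 37, 49--73, 1994.

\bibitem{Bo15}
G. Bonanno,
Epistemic foundations of game theory,
H. van Ditmarsch et al.\ (eds.), Handbook of Epistemic Logic, Chapter 9,
College Publications, 2015.

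\bibitem{BT18}
G. Bonanno and E. Tsakas,
Common belief of weak-dominance rationality in strategic-form games:
A qualitative analysis,
Games and Economic Behavior 112, 231--241, 2018.

\bibitem{HS20}
J. Hillas and D. Samet,
Dominance rationality: A unified approach,
Games and Economic Behavior 119, 189--196, 2020.

\bibitem{CFGR16}
R. Condurache, E. Filiot, R. Gentilini and J.-F. Raskin,
The complexity of rational synthesis,
ICALP 2016, LIPIcs 55, 121:1--121:15.

\bibitem{GNPW23}
J. Gutierrez, M. Najib, G. Perelli and M. Wooldridge,
On the complexity of rational verification,
Annals of Mathematics and Artificial Intelligence 91, 409--430, 2023.

\bibitem{BBMU15}
P. Bouyer, R. Brenguier, N. Markey and M. Ummels,
Pure Nash equilibria in concurrent deterministic games,
Logical Methods in Computer Science 11(2), 2015.

\bibitem{Be07}
D. Berwanger,
Admissibility in infinite games,
STACS 2007, LNCS 4393, 188--199.

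\bibitem{BRS14}
R. Brenguier, J.-F. Raskin and M. Sassolas,
The complexity of admissibility in omega-regular games,
CSL-LICS 2014; arXiv:1304.1682.

\bibitem{UW11}
M. Ummels and D. Wojtczak,
The complexity of Nash equilibria in stochastic multiplayer games,
Logical Methods in Computer Science 7(3), 2011.

\bibitem{BRB23}
L. Brice, J.-F. Raskin and M. van den Bogaard,
Rational verification for Nash and subgame-perfect equilibria in graph games,
MFCS 2023, 26:1--26:15.

\bibitem{FGR18}
E. Filiot, R. Gentilini and J.-F. Raskin,
Rational synthesis under imperfect information,
LICS 2018, 422--431.

\bibitem{MS99}
R. van der Meyden and N. V. Shilov,
Model checking knowledge and time in systems with perfect recall,
FSTTCS 1999, LNCS 1738, 432--445.

\bibitem{Ma03}
R. Mayr,
Undecidable problems in unreliable computations,
Theoretical Computer Science 297, 337--354, 2003.

\bibitem{Ra69}
M. O. Rabin,
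Decidability of second-order theories and automata on infinite trees,
Trans.\ American Mathematical Society 141, 1--35, 1969.

\bibitem{Ra72}
M. O. Rabin,
Automata on Infinite Objects and Church's Problem,
American Mathematical Society, 1972.

\bibitem{Th97}
W. Thomas,
Languages, automata, and logic,
G. Rozenberg and A. Salomaa (eds.), Handbook of Formal Languages, Vol.~3,
389--455, Springer, 1997.

\bibitem{Mi67}
M. L. Minsky,
Computation: Finite and Infinite Machines,
Prentice-Hall, 1967.

\end{thebibliography}
\end{document}
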